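# Optimal designs for Hilbertian varying coefficient models with predictors in two roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flexible varying coefficient model, a predictor may be the smoothing variable of one term and the linear factor of another. The first role calls for design points spread over its range, and the second for points at the two ends. We study this conflict for predictors in $[-1,1]$, with the integrated asymptotic variance of smooth backfitting as the criterion. For the model consisting of all terms $x_kf_{j,k}(x_j)$, $j\ne k$, in an even number $d$ of predictors, we find an optimal design in closed form. It is built on the quartic curve $u^4+(2-4/d)u^2v^2+v^4=1$, and its value is given by a complete elliptic integral. No exactly optimal design identifies this model. For odd $d$ we determine the optimal value up to a factor $1+O(d^{-2})$. For an arbitrary set of terms, independent predictors can be optimal if and only if no term joins two predictors that each play both roles. Under Gaussian Hilbertian errors, the optimal value determines the exact minimax constant, over all sequential designs and estimators, for a second-order Sobolev class.

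**Keywords and phrases:** Hilbertian response, Varying coefficient model, Optimal design, Elliptic integral, Minimax constant.

## 1. INTRODUCTION

The accuracy of a nonparametric regression estimator depends on where the observations are taken. With one smoothing variable this dependence is well understood. Müller (1984) and Cheng et al. (1998) studied optimal design densities for kernel estimators, and Efromovich (2008) obtained sharp minimax results for sequential designs. Zhao and Yao (2012) developed a sequential choice of design density for a range of problems that includes varying coefficient functions. In many parametric models with several factors, a product of one-factor designs is optimal (Schwabe, 1996).

Lee et al. (2012) introduced a varying coefficient model in which the same predictor may enter one term linearly and another nonparametrically. Lee et al. (2022) extended it to responses in a Hilbert space. Both papers take the distribution of the predictors as given. Their variance formulas, however, show a conflict that is absent when the two roles are kept apart. Consider
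$$
\mathrm E(\mathbf Y\mid \mathbf X)=X_2\,\mathbf f_{1,2}(X_1)+X_1\,\mathbf f_{2,1}(X_2),\qquad \mathbf X\in[-1,1]^2. \tag{1.1}
$$
To estimate $\mathbf f_{1,2}$ one would spread $X_1$ evenly and keep $X_2$ at $\pm1$. To estimate $\mathbf f_{2,1}$ one would do the opposite. Where should the observations be taken? To our knowledge this question has not been considered.

For (1.1) we show that every design minimizing the integrated variance lies on the curve
$$x_1^4+x_2^4=1,$$
and that the minimum equals the square of the enclosed area. In terms of this criterion, the uniform design needs about 75% more observations, and any design with independent predictors needs at least 43% more.

The result extends to models in which every term $x_k\mathbf f_{j,k}(x_j)$ is accompanied by $x_j\mathbf f_{k,j}(x_k)$. Such a model is described by a graph. The optimal cost per term lies between two values of one explicit function, evaluated at a spectral parameter of the graph and at its chromatic number rounded up to an even integer. The bounds coincide for bipartite graphs and for complete graphs of even order. We also characterize the models in which independent predictors are optimal, and show that the criterion governs the minimax risk of all estimators.

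Our lower bounds use the duality behind the equivalence theorems of design theory (Kiefer and Wolfowitz, 1960; Pukelsheim, 1993). The use of the least eigenvalue of a graph follows Hoffman (1970) and Mohar and Poljak (1990). The minimax calculation follows the method of Pinsker (1980), which Horowitz et al. (2006) applied to additive models. The main contribution here is the solution of the design problem itself.

Section 2 defines the criterion and the designs, and Section 3 states the results. Section 4 gives numerical values. The proofs are in Appendices A and B.

## 2. METHODOLOGY

### 2.1 Some terminologies

Let $\mathbb H\neq\{\mathbf 0\}$ be a separable real Hilbert space with norm $\|\cdot\|$. We use ordinary notation for its vector operations. Integrals over a scalar variable are over $[-1,1]$ unless limits are shown.

A *design* is a Borel probability measure $P$ on $\mathcal X=[-1,1]^d$, and $P_0$ is the uniform design. A design is *symmetric* if it is invariant under a change of sign of any one coordinate.

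For $\delta=1/L$ with $L\in\mathbb N$, partition $[-1,1]$ into $2L$ intervals of length $\delta$, called *bins*. Products of bins are *cells*. A *grid design* is a symmetric design with a positive density that is constant on cells, for some $\delta$.

### 2.2 The model

Let $d_0\le d$. For $1\le j\le d_0$ let $I_j$ be a nonempty subset of $\{1,\ldots,d\}\setminus\{j\}$. Put $\mathcal E=\{(j,k):j\le d_0,\ k\in I_j\}$ and $N=|\mathcal E|$. The regression map is
$$
\mathbf m(\mathbf x)=\sum_{(j,k)\in\mathcal E}x_k\,\mathbf f_{j,k}(x_j),\qquad \mathbf f_{j,k}:[-1,1]\to\mathbb H. \tag{2.1}
$$
This is model (2.1) of Lee et al. (2022) with every predictor coded to $[-1,1]$. Measuring the linear factors from the centre of their range is part of the model assumption.

We call $X_k$ *dual* if $k\le d_0$ and $k\in I_j$ for some $j$. The *full model* has $d=d_0\ge2$ and $I_j=\{1,\ldots,d\}\setminus\{j\}$.

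### 2.3 The design criterion

Write $\mathbf Z_j=(X_k:k\in I_j)$. For $\mathbf X\sim P$, let $\mathbf M_{jj}$ be the Lebesgue density of the absolutely continuous part of the matrix measure
$$B\mapsto \mathrm E\big[\mathbf Z_j\mathbf Z_j^\top 1(X_j\in B)\big],$$
and let $q_{j,k}$, $k\in I_j$, be its diagonal entries. If $X_j$ has a density $p_j$, then $\mathbf M_{jj}(x)=\mathrm E(\mathbf Z_j\mathbf Z_j^\top\mid X_j=x)p_j(x)$.

With a common bandwidth and homoscedastic errors, the covariance operator of the $j$th smooth backfitting estimator in Theorem 3 of Lee et al. (2022) has trace proportional to $\operatorname{tr}\mathbf M_{jj}(x)^{-1}$. This leads us to define
$$
\Phi(P)=\sum_{j=1}^{d_0}\int\operatorname{tr}\mathbf M_{jj}(x)^{-1}dx,\qquad
\Psi(P)=\sum_{(j,k)\in\mathcal E}\int\frac{dx}{q_{j,k}(x)},
$$
where the integrands are infinite at singular values. Always $\Psi\le\Phi$. Equality holds for symmetric designs, for which the $\mathbf M_{jj}$ are diagonal.

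Put $\Phi^*=\inf_P\Phi(P)$, and call a design *optimal* if it attains $\Phi^*$. The uniform design has $q_{j,k}=1/6$, so $\Phi(P_0)=12N$.

### 2.4 Quartic designs

Fix a real number $\nu\ge2$ and put $\rho=1-2/\nu$. The equation
$$
u^4+2\rho u^2v^2+v^4=1,\qquad u,v\in[0,1], \tag{2.2}
$$
defines a decreasing involution $v=v(u)$ of $[0,1]$. In polar coordinates it reads $R^4(1-\nu^{-1}\sin^22\vartheta)=1$. Hence
$$
2\int_0^1v(u)\,du=K_\nu:=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-\nu^{-1}\sin^2\vartheta}}, \tag{2.3}
$$
the complete elliptic integral of the first kind with modulus $\nu^{-1/2}$. Define
$$
\kappa(\nu)=4(1-\nu^{-1})K_\nu^2 .
$$
The ratio $(1-\nu^{-1})/(1-\nu^{-1}\sin^2\vartheta)$ increases with $\nu$. Thus $\kappa$ increases from $\kappa(2)=\Gamma(1/4)^4/(8\pi)$ to the limit $\pi^2$.

Draw a point uniformly from the region under the curve (2.2), and project it from the origin onto the curve. Call the result $(U,V)$. This pair is exchangeable. The sector swept out over $du$ has area $(v-uv')\,du/2$, so differentiating (2.2) shows that $U$ has density
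$$
\phi_\nu(u)=\frac{v(u)-uv'(u)}{K_\nu}=\frac1{K_\nu\,v(u)\{v(u)^2+\rho u^2\}},\qquad 0<u<1. \tag{2.4}
$$

A *$\nu$-split* is a random vector $\zeta\in\{-1,1\}^d$ such that
$$\mathrm E\,\zeta_j\zeta_k=-\frac1{\nu-1}\qquad\text{for all }(j,k)\in\mathcal E.$$
Given a $\nu$-split independent of $(U,V)$, set $|X_j|=U$ if $\zeta_j=1$ and $|X_j|=V$ otherwise. Attach independent uniform random signs to the coordinates. We call the law of $\mathbf X$ a *quartic design* and denote it by $P_{\nu,\zeta}$.

## 3. THEORY

### 3.1 Optimal designs for reciprocal models

We make the following assumption in this subsection.

**(A1)** $d=d_0\ge 2$, and $k\in I_j$ if and only if $j\in I_k$. The graph $G$ on $\{1,\ldots,d\}$ with neighbourhoods $I_j$ is connected.

Let $-\mu$ be the least eigenvalue of the matrix with entries $1(k\in I_j)/|I_j|$, so that $0<\mu\le1$. Put $\nu_G=1+1/\mu$. For a regular graph this is Hoffman's lower bound for the chromatic number. Let $\bar\chi$ be the least even integer not smaller than the chromatic number of $G$.

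**Theorem 1.** *Assume (A1).*

*(i) For every $\nu$-split, $\Phi(P_{\nu,\zeta})=N\kappa(\nu)$.*

*(ii) It holds that*
$$\kappa(\nu_G)\le\Phi^*/N\le\kappa(\bar\chi).$$

*(iii) A design with $\Phi(P)=N\kappa(\nu_G)$ exists if and only if a $\nu_G$-split exists. Under any such design, with $\nu=\nu_G$, each $|X_j|$ has density $\phi_\nu$, and almost surely $|X_k|\in\{|X_j|,v(|X_j|)\}$ for all $j,k$.*

*(iv) No design as in (iii) identifies the model. There is a nonzero map (2.1), with infinitely differentiable components, that vanishes on its support.*

A bipartite graph has $\nu_G=\bar\chi=2$. The complete graph has $\nu_G=d$, and $\bar\chi$ is $d$ or $d+1$ according to parity. Since $\kappa$ is a smooth function of $1/\nu$, we obtain the following.

**Corollary 1.** *(i) In the full model with $d$ even,*
$$\Phi^*=4(d-1)^2K_d^2 .$$
*An optimal design draws $(U,V)$ as in Section 2.4 with $\nu=d$, gives magnitude $U$ to a uniformly chosen half of the predictors and magnitude $V$ to the others, and attaches random signs.*

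*(ii) In the full model with $d$ odd, $\kappa(d)\le\Phi^*/N\le\kappa(d+1)$, and $\kappa(d+1)/\kappa(d)=1+O(d^{-2})$.*

*(iii) If (A1) holds and $G$ is bipartite, then $\Phi^*=N\,\Gamma(1/4)^4/(8\pi)$. Every optimal design satisfies $X_j^4+X_k^4=1$ almost surely for all $(j,k)\in\mathcal E$.*

The last assertion holds because, by the proof of Theorem 1(iii), the signs that determine which predictors receive $U$ and which receive $V$ form a $2$-split. Such a split separates the two ends of every edge.

### 3.2 Designs with independent predictors

We return to an arbitrary set $\mathcal E$. If no predictor is dual, one simply takes the smoothing variables uniform and the linear factors equal to $\pm1$, independently. The next theorem shows exactly how far independence remains optimal.

**Theorem 2.** *The infima of $\Phi$ and $\Psi$ over product designs coincide and are attained. Call their common value $\Phi^\times$.*

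*(i) $\Phi^\times=\Phi^*$ if and only if there is no $(k,l)\in\mathcal E$ for which both $X_k$ and $X_l$ are dual.*

*(ii) Under (A1), $\Phi^\times=\pi^2N$. This value is attained by independent predictors with the arcsine density $\pi^{-1}(1-x^2)^{-1/2}$.*

### 3.3 Minimax risk

The criterion $\Phi$ was motivated by one estimator, and Theorem 1(iv) shows that its minimizers may be unusable as they stand. We now show that $\Phi^*$ is nevertheless the exact statistical limit.

**(A2)** We observe $\mathbf Y_i=\mathbf m(\mathbf X_i)+\boldsymbol\varepsilon_i$, $1\le i\le n$. The point $\mathbf X_i\in\mathcal X$ may depend on earlier observations and on independent randomization. The error $\boldsymbol\varepsilon_i$ is independent of the past and of $\mathbf X_i$. It is centred Gaussian in $\mathbb H$ with covariance operator $\Sigma$, where $\sigma^2=\operatorname{tr}\Sigma\in(0,\infty)$.

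Fix $Q,Q_0>0$. Let $\mathcal F$ be the class of maps (2.1) with components in the Sobolev space of order two such that
$$\sum_{(j,k)\in\mathcal E}\int\|\mathbf f_{j,k}''\|^2\le Q,\qquad \sup_{\mathbf x\in\mathcal X}\|\mathbf m(\mathbf x)\|\le Q_0 .$$
The loss is $\int\|\hat{\mathbf m}-\mathbf m\|^2dP_0$. Let $R_n(P)$ be the minimax risk over $\mathcal F$ when the $\mathbf X_i$ are drawn independently from $P$. Let $R_n^*$ be the minimax risk when the sequential sampling rule may also be chosen. Define
$$
\mathcal R(t)=\frac56\,Q^{1/5}\Big(\frac{2\sigma^2t}{15\pi}\Big)^{4/5}.
$$

**Theorem 3.** *Assume (A2), with $\mathcal E$ arbitrary.*

*(i) For every design, $\liminf n^{4/5}R_n(P)\ge\mathcal R(\Psi(P))$. For every grid design, $n^{4/5}R_n(P)\to\mathcal R(\Phi(P))$.*

*(ii) The infimum of $\Phi$ over grid designs is $\Phi^*$, and $n^{4/5}R_n^*\to\mathcal R(\Phi^*)$.*

For example, in the full model with $d$ even,
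$$
n^{4/5}R_n^*\to\frac56\,Q^{1/5}\Big\{\frac{8\sigma^2(d-1)^2K_d^2}{15\pi}\Big\}^{4/5}.
$$

**Remark 1.** Lemma B.1 gives an explicit way to approach this limit. Draw a point from the quartic design and move it to a uniform position in its cell. With a small probability, use a uniform point of $\mathcal X$ instead. The resulting designs identify the model and come arbitrarily close to the optimal constant. Exact sampling from the quartic design does not even permit uniformly consistent estimation over $\mathcal F$, by Theorem 1(iv).

## 4. NUMERICAL PROPERTIES

By Theorem 3, ratios of values of $\Phi$ for grid designs are asymptotic ratios of the sample sizes needed for equal minimax risk. Table 1 evaluates the formulas of Section 3 for the full model. The first row also applies to every bipartite model under (A1).

*Table 1. Optimal cost per component map, and the relative costs of the uniform design and of the best product design*

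| $d$ | $\Phi^*/N$ | $\Phi(P_0)/\Phi^*$ | $\Phi^\times/\Phi^*$ |
|---|---|---|---|
| 2 | 6.875 | 1.745 | 1.436 |
| 3 | 8.017 to 8.526 | 1.407 to 1.497 | 1.157 to 1.232 |
| 4 | 8.525 | 1.408 | 1.158 |
| 6 | 9.000 | 1.333 | 1.097 |
| 10 | 9.360 | 1.282 | 1.054 |
| $\to\infty$ | 9.870 | 1.216 | 1 |

As $d$ grows, the quartic curve tends to the unit circle and the marginal law of each predictor tends to the arcsine law. The advantage over the uniform design persists, while the advantage over independent arcsine predictors disappears.

## 5. A CONCLUDING REMARK

We have not found the exact value of $\Phi^*$ for the full model with $d$ odd. Nor have we found a closed form when interacting dual predictors are accompanied by predictors that enter only linearly, although Theorems 2 and 3 cover that case. For (1.1) on $[0,1]^2$, the proof of Theorem 1 applies without the random signs and gives the arc $x_1^4+x_2^4=1$. For the full model on $[0,1]^d$ with $d>2$, sign changes are no longer available to diagonalize $\mathbf M_{jj}$, and the problem remains open.

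## APPENDIX A. PROOF OF THEOREMS 1 AND 2

**Lemma A.1.** *Let $g_{j,k}\ge0$ be bounded Borel functions such that $\sum_{\mathcal E}g_{j,k}(x_j)^2x_k^2\le C$ on $\mathcal X$. Then every design satisfies $C\,\Psi(P)\ge(\sum_{\mathcal E}\int g_{j,k})^2$.*

*Proof.* We may assume $\Psi(P)<\infty$. By the Cauchy–Schwarz inequality,
$$
\Big(\sum_{\mathcal E}\int g_{j,k}\Big)^2\le\Psi(P)\sum_{\mathcal E}\int g_{j,k}^2q_{j,k}
\le\Psi(P)\sum_{\mathcal E}\mathrm E\big[g_{j,k}(X_j)^2X_k^2\big]\le C\,\Psi(P). \tag{A.1}
$$
∎

### A.1 Proof of Theorem 1

*Part (i).* For $(j,k)\in\mathcal E$, the probability that $\zeta_j\ne\zeta_k$ is $\nu/\{2(\nu-1)\}=1/(1+\rho)$. Given $\zeta$, the variable $|X_j|$ has density $\phi_\nu$. Moreover, $|X_k|$ equals $v(|X_j|)$ if $\zeta_j\neq\zeta_k$ and equals $|X_j|$ otherwise. With $u=|x|$, (2.4) therefore gives
$$
q_{j,k}(x)=\frac{\phi_\nu(u)}2\cdot\frac{v(u)^2+\rho u^2}{1+\rho}=\frac1{2(1+\rho)K_\nu\,v(u)} .
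$$
By (2.3), $\int1/q_{j,k}=2(1+\rho)K_\nu^2=\kappa(\nu)$. The design is symmetric, so (i) follows.

*Part (ii).* For the upper bound, colour $G$ properly using a palette of $\bar\chi$ colours. Choose half of the palette uniformly at random, and put $\zeta_j=1$ exactly when the colour of $j$ is chosen. This is a $\bar\chi$-split, so (i) applies.

For the lower bound take $\nu=\nu_G$, so that $\rho=(1-\mu)/(1+\mu)$. For $\mathbf x\in\mathcal X$ put
$$a_j=x_j^2+v(|x_j|)^2,\qquad b_j=x_j^2-v(|x_j|)^2 .$$
Equation (2.2) is equivalent to
$$
a_j^2+\mu b_j^2=1+\mu. \tag{A.2}
$$
We have $v(|x_j|)^2x_k^2=(a_j-b_j)(a_k+b_k)/4$. The mixed products cancel on summing over $\mathcal E$, since $\mathcal E$ is symmetric. Hence
$$
\sum_{\mathcal E}v(|x_j|)^2x_k^2=\frac14\sum_{\mathcal E}(a_ja_k-b_jb_k)
\le\frac14\sum_j|I_j|(a_j^2+\mu b_j^2)=\frac{N(1+\mu)}4. \tag{A.3}
$$
The inequality uses $2a_ja_k\le a_j^2+a_k^2$ and the variational characterization of $-\mu$. As $G$ is connected, equality holds precisely when
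$$
a_1=\cdots=a_d,\qquad \sum_{k\in I_j}b_k=-\mu|I_j|b_j\quad\text{for all }j. \tag{A.4}
$$
Lemma A.1 with $g_{j,k}(x)=v(|x|)$ now yields
$$\Phi(P)\ge\Psi(P)\ge\frac{4NK_\nu^2}{1+\mu}=N\kappa(\nu).$$

*Part (iii).* Sufficiency follows from (i). Conversely, suppose that $\Phi(P)=N\kappa(\nu_G)$. All three inequalities in (A.1) are then equalities, which gives three facts:

(a) $q_{j,k}(x)=c/v(|x|)$ almost everywhere, with one constant $c>0$ for all $(j,k)$;

(b) the measure $B\mapsto\mathrm E[X_k^21(X_j\in B)]$ has no singular part in $(-1,1)$;

(c) relation (A.4) holds almost surely.

By (c) and (A.2), $\beta=|b_j|$ does not depend on $j$. Now $b_j$ increases strictly from $-1$ to $1$ with $|X_j|$, and it changes sign when $|X_j|$ is replaced by $v(|X_j|)$. Thus $|X_k|\in\{|X_j|,v(|X_j|)\}$.

If $\beta=1$, then (A.4) forces some edge to have $X_j=0$ and $|X_k|=1$. By (b) this event has probability zero. So $|X_j|<1$ almost surely. Together with (a) and (b), this shows that for Borel $h\ge0$,
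$$
\mathrm E[X_k^2h(|X_j|)]=2c\int_0^1\frac{h(u)}{v(u)}\,du,\qquad k\in I_j. \tag{A.5}
$$
By (A.4), the average of $X_k^2=(a_k+b_k)/2$ over $k\in I_j$ is
$$\frac{a_j-\mu b_j}2=\frac{1+\mu}2\big\{v(|X_j|)^2+\rho X_j^2\big\}>0 .$$
Averaging (A.5) over $k$ shows that $|X_j|$ has density $\phi_\nu$. In particular, $\beta>0$ almost surely.

Put $\zeta_j=b_j/\beta$. Since $X_k^2=(a_j+b_k)/2$, (A.5) shows that $\mathrm E[b_kh(|X_j|)]$ is the same for all $k\in I_j$, for each bounded $h$. By (A.4) its value is $-\mu\,\mathrm E[b_jh(|X_j|)]$. Take $h=b_j^{-1}1(|b_j|>t)$ and let $t\downarrow0$. This gives $\mathrm E\,\zeta_j\zeta_k=-\mu$, so $\zeta$ is a $\nu_G$-split.

*Part (iv).* The function
$$a(x)=x^2+v(|x|)^2=(1-\rho)x^2+\{1-(1-\rho^2)x^4\}^{1/2}$$
is smooth on $(-1,1)$ and continuous on $[-1,1]$. It satisfies $a(\pm1)=1$ and has range $[1,\sqrt{1+\mu}]$. Choose a smooth function $\gamma$ that vanishes near $1$ but not on all of this range. For a nonzero $\mathbf e\in\mathbb H$, the map $\mathbf f(x)=x\gamma(a(x))\mathbf e$ is smooth on $[-1,1]$. For any edge $(j,k)$,
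$$x_k\mathbf f(x_j)-x_j\mathbf f(x_k)=x_jx_k\{\gamma(a_j)-\gamma(a_k)\}\mathbf e$$
is a nonzero map of the form (2.1). It vanishes on the support of $P$ by (A.4). ∎

### A.2 Proof of Theorem 2

Let $p_j$ be the density of the absolutely continuous part of the law of $X_j$. Put $\Lambda_j=\int1/p_j\ge4$ and $s_j=\mathrm EX_j^2$. For a product design,
$$
\Psi=\sum_{\mathcal E}\Lambda_j/s_k. \tag{A.6}
$$
To minimize (A.6), we may take $X_k=\pm1$ with equal probabilities for $k>d_0$, and take the non-dual smoothing variables uniform.

For the dual predictors, the Cauchy–Schwarz inequality gives, for each $c\ge1$,
$$
\Lambda_j(c-s_j)\ge\Big(\int\sqrt{c-x^2}\,dx\Big)^2. \tag{A.7}
$$
Equality holds for the laws with density $c_0(c-x^2)^{-1/2}$, where equal atoms at $\pm1$ are allowed if $c=1$.

Arrange these laws in a path. Start at the uniform law, decrease $c$ from $\infty$ to $1$, and then increase the total mass of the atoms towards one. Along the path $s_j$ and $\Lambda_j$ are continuous, $s_j$ starts at $1/3$ and tends to $1$, and $\Lambda_j$ tends to infinity.

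By (A.7) and $\Lambda_j\ge4$, any law with finite $\Lambda_j$ may be replaced by one on the path without decreasing $s_j$ or increasing $\Lambda_j$. By compactness, (A.6) is therefore minimized by a product design $P^\times$ whose dual marginals lie on the path. This design is symmetric, so it also minimizes $\Phi$ over product designs.

No dual marginal of $P^\times$ is uniform. Indeed, changing the uniform density to $\{1+t(x^2-1/3)\}/2$ increases $s_j$ at order $t$ and $\Lambda_j$ only at order $t^2$.

*Part (i).* Suppose that no term joins two dual predictors, and let $P$ be any design.

- If $(j,k)\in\mathcal E$ and $X_k$ is dual, then $X_j$ is not dual. Since $\int q_{j,k}\le s_k$, we have $\int1/q_{j,k}\ge4/s_k$.
- If $k>d_0$, then $q_{j,k}\le p_j$, so $\int1/q_{j,k}\ge\Lambda_j$.

Thus $\Psi(P)$ is at least the value (A.6) of the product design that keeps the dual marginals of $P$ and uses the above choices for the other predictors. Hence $\Phi^*=\Phi^\times$.

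Now suppose that $(k,l)\in\mathcal E$ joins two dual predictors. For small $t>0$, consider the symmetric design
$$dP_t=\{1-t(x_k^2-s_k)(x_l^2-s_l)\}\,dP^\times .$$
Its only changed bivariate marginal is that of $(X_k,X_l)$, and
$$q_{k,l}(x)=p_k(x)\{s_l-t(x^2-s_k)\operatorname{Var}(X_l^2)\}.$$
We have $p_k^{-2}=c_0^{-2}(c-x^2)$, and $c-x^2$ vanishes at any atoms. Consequently,
$$
\frac d{dt}\int\frac1{q_{k,l}}\bigg|_{t=0}
=\frac{\operatorname{Var}(X_l^2)}{s_l^2}\int\frac{x^2-s_k}{p_k(x)}\,dx
=-\frac{\operatorname{Var}(X_l^2)\operatorname{Var}(X_k^2)}{c_0^2s_l^2}<0 .
$$
If $(l,k)\in\mathcal E$, its term decreases for the same reason. Therefore $\Phi^*<\Phi^\times$.

*Part (ii).* By (A.7) with $c=1$,
$$\frac{\Lambda_j}{s_j}\ge\frac{\pi^2}{4s_j(1-s_j)}\ge\pi^2 .$$
The arithmetic–geometric mean inequality then gives $\Lambda_j/s_k+\Lambda_k/s_j\ge2\pi^2$ on each edge. The arcsine law has $\Lambda_j=\pi^2/2$ and $s_j=1/2$, so it attains equality. ∎

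## APPENDIX B. PROOF OF THEOREM 3

### B.1 Approximation and orthogonality

For a design $P$ and a bin $B$, put $y_{j,k,B}(P)=\delta^{-1}\mathrm E[X_k^21(X_j\in B)]$. Define $F(y)=\sum_{\mathcal E}\sum_B\delta/y_{j,k,B}$. By Jensen's inequality, $F(y(P))\le\Psi(P)$.

**Lemma B.1.** *Let $0<\eta<1$ and $\delta\le\eta^2/6$.*

*(a) For every $P$ there is a grid design $P'$ with $\Phi(P')\le(1-\eta)^{-2}F(y(P))$.*

*(b) There are positive functions $g_{j,k}$, constant on bins, such that $T=\sum_{\mathcal E}\int g_{j,k}$ satisfies $T\ge(1-\eta)^2\Phi^*$ and $\sum_{\mathcal E}g_{j,k}(x_j)^2x_k^2\le T$ on $\mathcal X$.*

*Proof.* (a) Move $\mathbf X\sim P$ to a uniform point $\tilde{\mathbf X}$ of its cell. Since $|\tilde X_k-X_k|\le\delta$, we have $\tilde X_k^2\ge(1-\eta)X_k^2-\delta^2/\eta$. Mix the law of $\tilde{\mathbf X}$ with $P_0$, giving weight $\eta$ to $P_0$. On the bin $B$ the mixture satisfies
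$$q_{j,k}\ge(1-\eta)^2y_{j,k,B}-\delta/\eta+\eta/6\ge(1-\eta)^2y_{j,k,B}.$$
Attaching random signs produces a grid design. It replaces $q_{j,k}(x)$ by $\{q_{j,k}(x)+q_{j,k}(-x)\}/2$, which does not increase $\Psi$.

(b) The vectors $y(P)$ form a bounded convex set containing a positive vector. Let $y^*$ minimize $F$ on its closure, and put $g_{j,k}=1/y^*_{j,k,B}$ on $B$. Then $T=F(y^*)$, which is at least $(1-\eta)^2\Phi^*$ by (a). The derivative of $F$ at $y^*$ towards the vector of the point mass at $\mathbf x$ is nonnegative. This derivative equals $T-\sum_{\mathcal E}g_{j,k}(x_j)^2x_k^2$. ∎

Let $\Pi$ be the orthogonal projection in $L^2[-1,1]$ onto the functions that are affine on each bin. Let $\mathcal V$ be the finite-dimensional span of the functions $x_kh(x_j)$ with $(j,k)\in\mathcal E$ and $\Pi h=h$.

**Lemma B.2.** *Let $P$ be a grid design for these bins, and suppose that $\Pi h=\Pi\tilde h=0$. For $(j,k),(j',k')\in\mathcal E$, the function $x_kh(x_j)$ is orthogonal to $\mathcal V$ in $L^2(P)$, and*
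$$\int x_kh(x_j)\,x_{k'}\tilde h(x_{j'})\,dP=1\{(j,k)=(j',k')\}\int h\tilde h\,q_{j,k}.$$

*Proof.* On each cell the density is constant. Every element of $\mathcal V$ is affine in $x_j$ there, and so is $x_{k'}\tilde h(x_{j'})$ if $j'\ne j$. Integrating first over $x_j$ gives zero in these cases. If $j=j'$ and $k\ne k'$, change the sign of $x_k$. The remaining case is the definition of $q_{j,k}$. ∎

For $t>0$ define $W=W_n(t)$ by $W^5=15\pi nQ/(2\sigma^2t)$. Then
$$
QW^{-4}=\frac{2\sigma^2tW}{15\pi n},\qquad \frac{\sigma^2tW}{9\pi n}=n^{-4/5}\mathcal R(t). \tag{B.1}
$$
We use the weights $\lambda(\omega)=(1-\omega^2/W^2)_+$. The integrals of $\lambda$, $\lambda^2$ and $\lambda(1-\lambda)$ over $[0,W]$ are $2W/3$, $8W/15$ and $2W/15$.

### B.2 Upper bound

**Lemma B.3.** *For a grid design, $\limsup n^{4/5}R_n(P)\le\mathcal R(\Phi(P))$.*

*Proof.* By subdividing the bins, we may take $\delta$ as small as we wish.

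We use the classical eigenfunctions of a free rod (Courant and Hilbert, 1953, Chapter V). On a bin $B$, the quadratic form $\int_B(h'')^2$ has an orthonormal eigenbasis in $L^2(B)$. It consists of two affine functions and functions $e_{B,l}$, $l\ge1$, with eigenvalues $\omega_l^4$, where $\omega_l\sim\pi l/\delta$.

For $\alpha=(j,k,B,l)$ put $\varphi_\alpha(\mathbf x)=x_ke_{B,l}(x_j)$ and $\omega_\alpha=\omega_l$. Let $q_\alpha$ be the value of $q_{j,k}$ on $B$. Each $\mathbf m\in\mathcal F$ has an expansion
$$
\mathbf m=\mathbf m_0+\sum_\alpha\varphi_\alpha\boldsymbol\theta_\alpha,\qquad
\sum_\alpha\omega_\alpha^4\|\boldsymbol\theta_\alpha\|^2\le Q,\qquad \mathbf m_0\in\mathcal V\otimes\mathbb H .
$$
Taylor's formula gives $\|\mathbf m-\mathbf m_0\|_\infty\le c\delta^{3/2}$, where $c$ depends only on $N$ and $Q$, and $\|\cdot\|_\infty$ is the essential supremum.

Let $(\psi_s)$ be an $L^2(P)$-orthonormal basis of $\mathcal V$, and let $n_0=\lceil n^{9/10}\rceil$. Define
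$$
\tilde{\mathbf m}=\sum_s\psi_s\,\frac1{n_0}\sum_{i\le n_0}\psi_s(\mathbf X_i)\mathbf Y_i,\qquad
\hat{\boldsymbol\theta}_\alpha=\frac1{(n-n_0)q_\alpha}\sum_{i>n_0}\varphi_\alpha(\mathbf X_i)\{\mathbf Y_i-\tilde{\mathbf m}(\mathbf X_i)\}.
$$
By Lemma B.2, $\tilde{\mathbf m}$ is unbiased for $\mathbf m_0$. As $\mathcal V$ is finite-dimensional and $\mathbf m$ is bounded, $\mathrm E\|\tilde{\mathbf m}-\mathbf m_0\|_\infty^2=O(1/n_0)$ uniformly over $\mathcal F$.

By the same lemma, $\hat{\boldsymbol\theta}_\alpha$ is unbiased given $\tilde{\mathbf m}$, and
$$
\mathrm E\|\hat{\boldsymbol\theta}_\alpha-\boldsymbol\theta_\alpha\|^2\le\frac{\sigma^2+2c^2\delta^3+o(1)}{nq_\alpha}
$$
uniformly in $\alpha$ and $\mathbf m$.

Take $W=W_n(\Phi(P))$ and $\hat{\mathbf m}=\tilde{\mathbf m}+\sum_\alpha\lambda(\omega_\alpha)\varphi_\alpha\hat{\boldsymbol\theta}_\alpha$. We have $\{1-\lambda(\omega)\}^2\le\omega^4/W^4$ and
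$$\sum_\alpha\frac{\lambda(\omega_\alpha)^2}{q_\alpha}\sim\frac{8\Phi(P)W}{15\pi}.$$
Applying Lemma B.2 to $P_0$, the risk is at most
$$
O(n^{-9/10})+\frac16\Big[QW^{-4}+\{\sigma^2+2c^2\delta^3+o(1)\}\frac{8\Phi(P)W}{15\pi n}\Big].
$$
Use (B.1), and let first $n\to\infty$ and then $\delta\to0$. ∎

### B.3 Lower bound

**Lemma B.4.** *Assume that $\delta^{3/2}(NQ)^{1/2}\le Q_0$. Let $g_{j,k}>0$ be constant on bins, and put $T=\sum_{\mathcal E}\int g_{j,k}$. Consider any sequence of sampling rules such that, under every map (2.1),*
$$
\mathrm E\sum_{i=1}^n\sum_{\mathcal E}g_{j,k}(X_{ij})^2X_{ik}^2\le nT. \tag{B.2}
$$
*Then the minimax risk over $\mathcal F$ is at least $\{1-o(1)\}\,n^{-4/5}\mathcal R(T)$.*

*Proof.* **Construction of a prior.** Fix $0<\eta<1/2$, and put $\ell=(1-\eta)\delta$ and $W=W_n(T)$. For each bin choose a smooth function $w_B$, supported in its interior, such that $\sum_{i\in\mathbb Z}w_B(x+i\ell)^2=1$. This is possible because $\ell<\delta$. The functions
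$$
\sqrt{2/\ell}\,w_B(x)\cos\omega x,\qquad \sqrt{2/\ell}\,w_B(x)\sin\omega x,\qquad \omega\in(2\pi/\ell)\mathbb N,
$$
are orthonormal. The squares of each cosine and sine pair sum to at most $2/\ell$ at every point.

Let $\alpha$ index a pair $(j,k)\in\mathcal E$ together with one such function $e_\alpha$ of frequency $\omega_\alpha\in[W^{1/2},W)$. Put $\varphi_\alpha=x_ke_\alpha(x_j)$ and $\lambda_\alpha=\lambda(\omega_\alpha)$. Let $g_\alpha$ be the value of $g_{j,k}$ on the bin concerned.

Take $\mathbf m=\sum_\alpha\varphi_\alpha\boldsymbol\theta_\alpha$ with independent coefficients
$$
\boldsymbol\theta_\alpha\sim N(\mathbf 0,\tau_\alpha\Sigma),\qquad \tau_\alpha=\frac{g_\alpha\lambda_\alpha}{n(1-\lambda_\alpha)}.
$$
For $h(\lambda)$ equal to $\lambda$, $\lambda^2$ or $\lambda(1-\lambda)$, a Riemann sum approximation gives
$$
\sum_\alpha g_\alpha h(\lambda_\alpha)\sim(1-\eta)\frac T\pi\int_0^Wh(\lambda(\omega))\,d\omega. \tag{B.3}
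$$

**The prior concentrates on $\mathcal F$.** Regard $\xi=(\mathbf f_{j,k}'')$ as a Gaussian element of $L^2([-1,1],\mathbb H)^N$. We have $\int(e_\alpha'')^2\sim\omega_\alpha^4$ uniformly in $\alpha$, and $\tau_\alpha\omega_\alpha^4=g_\alpha W^4\lambda_\alpha(1-\lambda_\alpha)/n$. Thus (B.3) gives $\mathrm E\|\xi\|^2\to(1-\eta)Q$.

For fixed $(j,k)$, Leibniz's rule and Parseval's identity give $\int(\sum t_\alpha e_\alpha'')^2\le c\sum\omega_\alpha^4t_\alpha^2$, with $c$ independent of $n$. The covariance operator of $\xi$ therefore has norm $O(W^4/n)=O(1/W)$. The Gaussian concentration inequality
$$\Pr(\|\xi\|>\mathrm E\|\xi\|+t)\le\exp\{-t^2/(2\|\operatorname{Cov}\xi\|)\}$$
then shows that $\Pr(\|\xi\|^2>Q)\le e^{-c'W}$ for some $c'>0$ and all large $n$.

The components vanish near the ends of every bin, so $\|\mathbf m\|_\infty\le\delta^{3/2}N^{1/2}\|\xi\|$. Hence $\mathbf m\in\mathcal F$ whenever $\|\xi\|^2\le Q$.

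By projection, we may restrict attention to estimators in the ball of radius $Q_0$ in $L^2(P_0)$. Since $\mathrm E\|\xi\|^4=O(1)$, the minimax risk is at least the Bayes risk minus $O(e^{-c'W/2})$.

**The Bayes risk.** Each $\mathbf X_i$ is determined by the past and by independent randomization. Successive Gaussian conditioning therefore shows that the posterior covariance of $(\boldsymbol\theta_\alpha)$ is $\mathbf H^{-1}\otimes\Sigma$, where
$$
\mathbf H=\operatorname{diag}(1/\tau_\alpha)+\sum_{i=1}^n\boldsymbol\varphi(\mathbf X_i)\boldsymbol\varphi(\mathbf X_i)^\top,\qquad\boldsymbol\varphi=(\varphi_\alpha).
$$
The Bayes risk is $\sigma^2\mathrm E\operatorname{tr}(\mathbf S\mathbf H^{-1})$, where $\mathbf S$ is the Gram matrix of the $\varphi_\alpha$ in $L^2(P_0)$.

The projection $\Pi$ has finite rank, and the $e_\alpha$ for each $(j,k)$ belong to a tail of a fixed orthonormal sequence. Hence $\sum_\alpha\int(\Pi e_\alpha)^2\to0$. Splitting each component into its images under $\Pi$ and $I-\Pi$ and using Lemma B.2, we obtain $\mathbf S\succeq\{1-o(1)\}\mathbf I/6$.

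With $c_\alpha=g_\alpha\lambda_\alpha/n$,
$$
(\mathbf H^{-1})_{\alpha\alpha}\ge1/H_{\alpha\alpha}\ge2c_\alpha-c_\alpha^2H_{\alpha\alpha}.
$$
Here $c_\alpha^2/\tau_\alpha=g_\alpha\lambda_\alpha(1-\lambda_\alpha)/n$. Pairing cosines with sines gives, uniformly in $\mathbf x$,
$$
\sum_\alpha c_\alpha^2\varphi_\alpha(\mathbf x)^2\le\{1+o(1)\}\frac{8W}{15\pi n^2}\sum_{\mathcal E}g_{j,k}(x_j)^2x_k^2 .
$$
Combining these bounds with (B.2) and (B.3),
$$
\mathrm E\operatorname{tr}\mathbf H^{-1}\ge\frac{TW}{\pi n}\Big\{(1-\eta)\Big(\frac43-\frac2{15}\Big)-\frac8{15}+o(1)\Big\}
=\frac{TW}{\pi n}\Big\{\frac23-\frac{6\eta}5+o(1)\Big\}.
$$
Multiply by $\sigma^2/6$, use (B.1), and let $\eta\to0$. ∎

### B.4 Completion of the proof

For independent sampling from $P$, take $g_{j,k}=1/\{y_{j,k,B}(P)+\delta\}$ on $B$. Then (B.2) holds. As $\delta\to0$, the Lebesgue differentiation theorem for measures gives $g_{j,k}\to1/q_{j,k}$ almost everywhere. By Fatou's lemma, $\liminf_{\delta\to0}T\ge\Psi(P)$. Lemmas B.3 and B.4 now prove (i).

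Lemma B.1(a) shows that the infimum of $\Phi$ over grid designs is $\Phi^*$. Lemma B.3 then gives the upper bound in (ii).

The functions in Lemma B.1(b) satisfy (B.2) for every sequential rule. Taking $\delta$ small enough, Lemma B.4 gives
$$\liminf n^{4/5}R_n^*\ge\mathcal R\big((1-\eta)^2\Phi^*\big)$$
for every $\eta\in(0,1)$. This proves (ii). ∎
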